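\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{hypo}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bs}{\mathbf s}
\newcommand{\rest}{\mathbf s_{\mathsf i}}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\dd}{\mathrm d}

\title{Optimal Strokes for Driftless Swimmers:\\ A Short Proof of Existence and Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The displacement of a driftless swimmer is a line integral along the path followed by its shape. Chambrion, Giraldi and Munnier proved that, when the shapes are confined to a compact set, every attainable displacement is produced by a stroke that minimizes the length, the action in a given positive time and, once run at unit speed, the duration. They also proved that every displacement is attainable if the swimmer is analytic, satisfies a Lie bracket condition, and has its rest shape in the interior of the compact set. We give a short, self-contained proof of this theorem. Existence follows from Ascoli's theorem and one integration by parts, and attainability from one dimension count. Weak convergence, arc length parameterization and the Orbit and Rashevsky--Chow theorems are not used. The companion results on maximal displacements and value functions then take a few lines each, after two of their assertions are corrected.
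\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Driftless swimmers and optimal strokes}

In a Stokes flow, the distance covered by a swimmer depends on the sequence of its shapes and not on the pace at which they are visited \cite{Purcell}. The same is true in a potential flow with zero initial impulse. Such swimmers are called driftless. Finding their cheapest periodic deformation, or stroke, for a given displacement is an isoholonomic problem in the sense of Montgomery \cite{Montgomery}. It was studied for a three-sphere mechanism in \cite{ADL} and for a deformable sphere in \cite{LST}. A recent numerical treatment of slender bodies can be found in \cite{GHRS}.

Chambrion, Giraldi and Munnier \cite{CGM} gave a general theory that includes state constraints. Their main result, Theorem~2.6, concerns the minimization of the length, the action and the time. It gives a condition for the three problems to be feasible, and shows that they have solutions and are equivalent. Their Theorems~2.7--2.9 treat two maximization problems and the value functions. All our references to \cite{CGM}, including the corrections, are to the arXiv version.

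\subsection{Contribution}

We give a simpler proof of Theorem~2.6 of \cite{CGM}, and derive the three companion theorems from it. The simplifications are the following.
\begin{itemize}
\item \emph{Existence and equivalence.} In \cite{CGM}, a minimizing sequence is parameterized at constant speed. One then extracts a weak limit of the controls and a uniform limit of the trajectories, passes to the limit in the dynamics, and uses the semicontinuity of the cost. This scheme is run three times. The other usual route is to reduce to a minimal time problem and quote Filippov's theorem \cite{Filippov} (see \cite{AS} and \cite[\S1.2]{Jean}), which leaves the passage to the limit inside the quoted result. Here we use that the constraint and the displacement are both integrals of $1$-forms, so that the passage to the limit is a single integration by parts. We minimize the peak speed, and the minimizer is forced to have constant speed.

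\item \emph{Attainability.} In \cite{CGM}, the Rashevsky--Chow theorem and the analytic Orbit theorem spread a rank condition from one point to all points. The Orbit theorem is then applied again to obtain controllability. We only need the rank condition on a dense set, where it holds by analytic continuation, and we conclude by a dimension count that is written out in full.

\item \emph{Value functions.} The maximal displacement is the largest point of a sublevel set of the minimal length. Its properties follow from this formula, with no further compactness argument and no Carnot--Carath\'eodory distance.

\item \emph{Monotonicity.} For swimmers without velocity constraint, we replace the tail of a stroke by a geodesic. This avoids the curvature expansion of \cite[Appendix~A]{CGM} and gives an explicit range of validity.
\end{itemize}

The tools are classical, and our contribution is the way they are combined. Minimizing a Lipschitz constant is a form of Hilbert's method for constructing geodesics (see \cite[Chapter~4]{AT}). The regularized time change in Proposition~\ref{prop:key} and the integration by parts in Lemma~\ref{lem:compact} are standard devices for rectifiable curves and Stieltjes integrals. The comparison of length and action is the usual one and appears in \cite{CGM}, as does the subadditivity argument for the minimal length. The dimension count is Krener's \cite{Krener}. It is known to yield the Rashevsky--Chow theorem (see \cite[Chapter~3]{ABB} and \cite[Remark~3.10]{KST}), and we run it directly under the one-point hypothesis of \cite{CGM}. Replacing an arc by a geodesic is the basic move of Birkhoff's curve shortening \cite{Birkhoff}.

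\subsection{Outline and Main Results}

Section~\ref{sec:main} contains the proofs. After fixing the notation (Subsection~\ref{sub:frame}), we show that a controllable swimmer achieves small displacements by short strokes (Subsection~\ref{sub:control}), and we state the five problems (Subsection~\ref{sub:problems}). Theorems~\ref{th:main} and~\ref{th:max} (Subsection~\ref{sub:first}) correspond to Theorems~2.6 and~2.7 of \cite{CGM}. Theorems~\ref{th:value} and~\ref{th:mono} (Subsection~\ref{sub:further}) correspond to Theorems~2.8 and~2.9.

The time horizon is always positive, as it must be (Remark~\ref{rem:T}). With this understanding, Theorems~2.6 and~2.9 of \cite{CGM} are proved in full. Each of the other two contains an assertion that is false as printed, and we prove it in corrected form:
\begin{itemize}
\item The constant speed of all maximizers with bounded action is proved when the rest shape is interior to the state constraint. It can fail otherwise (Section~\ref{sec:example}).
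\item The minimal action is continuous in the displacement, but not uniformly continuous (Remark~\ref{rem:theta}).
\end{itemize}
Section~\ref{sec:example} also shows that the threshold in Theorem~\ref{th:mono} is sharp. Appendix~\ref{app} recalls the two facts of Riemannian geometry that we use.

\section{The search for optimal strokes}\label{sec:main}

\subsection{Framework and Notation}\label{sub:frame}

Following \cite{CGM}, a \emph{swimmer} $\mathscr S=(\cS,\mathbf g,\cQ,\rest,\cL)$ consists of:
\begin{itemize}
\item a connected analytic Riemannian manifold $(\cS,\mathbf g)$ of dimension $N$, whose points are the shapes, and a rest shape $\rest\in\cS$;
\item an analytic $\R^n$-valued $1$-form $\cQ$, which expresses the constraints on the velocity;
\item an analytic real $1$-form $\cL$, which measures the displacement.
\end{itemize}
Throughout, $\cK\subset\cS$ is a compact set containing $\rest$, and $\mathring\cK$ is its interior.

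\begin{definition}
An \emph{admissible shape change} is a Lipschitz curve $\bs:[0,T]\to\cS$ such that $\cQ_{\bs}\dot\bs=0$ almost everywhere. Its \emph{length}, \emph{action} and \emph{displacement} are
\[
\ell(\bs)=\int_0^T\|\dot\bs\|\,\dd t,\qquad
A(\bs)=\frac12\int_0^T\|\dot\bs\|^2\,\dd t,\qquad
D(\bs)=\int_0^T\cL_{\bs}\dot\bs\,\dd t .
\]
It is a \emph{stroke} if it stays in $\cK$ and $\bs(0)=\bs(T)=\rest$.
\end{definition}

Statements about the speed $\|\dot\bs\|$ are meant almost everywhere. An increasing bi-Lipschitz change of time preserves admissibility, $\ell$ and $D$. Time reversal preserves admissibility and $\ell$, and changes the sign of $D$. Both $\ell$ and $D$ are additive under concatenation.

\subsection{Controllability}\label{sub:control}

Let $\cM=\cS\times\R$, and let $\Pi:\cM\to\cS$ be the projection. A vector field $\mathbf X$ on $\cS$ lifts to the field $\mathbf Z=(\mathbf X,\cL\mathbf X)$ on $\cM$. Along an integral curve of $\mathbf Z$, the last coordinate changes by the displacement of the projected curve. Below, the \emph{brackets} of a family of fields are the fields themselves and all their iterated Lie brackets.

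\begin{hypo}\label{hyp}
There are analytic vector fields $\mathbf X_1,\dots,\mathbf X_p$ on $\cS$, with $\cQ\mathbf X_j=0$ and with lifts $\mathbf Z_1,\dots,\mathbf Z_p$, such that:
\begin{enumerate}
\item the brackets of the $\mathbf X_j$ span $T_{\bs}\cS$ at every $\bs\in\cS$;
\item the brackets of the $\mathbf Z_j$ span $T_{\bxi}\cM$ for at least one $\bxi\in\cM$.
\end{enumerate}
\end{hypo}

Such a swimmer is called \emph{controllable}. This is Hypothesis~1 of \cite{CGM}, except that we do not ask the $\mathbf X_j$ to span $\ker\cQ$.

\begin{proposition}\label{prop:control}
Let $\mathscr S$ be controllable and $\rest\in\mathring\cK$. For every $\varepsilon>0$ there is $\eta>0$ such that every $\delta\in(-\eta,\eta)$ is the displacement of a stroke of length at most $\varepsilon$.
\end{proposition}

\begin{proof}
We may assume that all curves of length at most $\varepsilon$ issued from $\rest$ stay in $\cK$. Put $\tau=\varepsilon/(2N+2)$. Let $E_k$ be the set of points $(\bs(T),D(\bs))\in\cM$, where $\bs$ ranges over the admissible shape changes with $\bs(0)=\rest$ and $\ell(\bs)\leqslant k\tau$. Take the largest $k\leqslant N+1$ such that $E_k$ contains a nonempty $k$-dimensional submanifold $W$ of $\cM$. The value $k=0$ qualifies.

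Each $\mathbf Z_j$ is tangent to $W$. Indeed, if $\mathbf Z_j(\bxi)\notin T_{\bxi}W$, then the flow map $(t,\boldsymbol\zeta)\mapsto e^{t\mathbf Z_j}(\boldsymbol\zeta)$ is an immersion at $(0,\bxi)\in\R\times W$. It embeds a small neighborhood of this point into $E_{k+1}$, against the choice of $k$.

Hence all the brackets of the $\mathbf Z_j$ are tangent to $W$. They project onto the brackets of the $\mathbf X_j$, so $\Pi|_W$ is a submersion and $\Pi(W)$ is open. Choose $N+1$ brackets of the $\mathbf Z_j$ that are independent at some point of $\cM$. Their exterior product is analytic and $\cM$ is connected, so it is nonzero at some point of the open set $\Pi(W)\times\R$. It does not depend on the last coordinate, so it is nonzero at some point of $W$. Therefore $k=N+1$.

Thus $W$ is open and contains a segment $\{x\}\times(r-\eta,r+\eta)$. For $|\delta|<\eta$, follow a shape change that gives the point $(x,r+\delta)$ of $E_{N+1}$, and then, backwards, one that gives $(x,r)$. This is a stroke of displacement $\delta$ and length at most $2(N+1)\tau=\varepsilon$.
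\end{proof}

\subsection{The five optimization problems}\label{sub:problems}

Let $\delta\in\R$, $l\geqslant0$ and $T>0$. Except in Problem~\ref{P3}, $\bs$ ranges over the strokes defined on $[0,T]$. We set $\inf\varnothing=+\infty$.

\begin{problem}[Least length]\label{P1}
Find $\Phi(\delta,T)=\inf\{\ell(\bs):D(\bs)=\delta\}$.
\end{problem}

\begin{problem}[Least action]\label{P2}
Find $\Theta(\delta,T)=\inf\{A(\bs):D(\bs)=\delta\}$.
\end{problem}

\begin{problem}[Least time]\label{P3}
Find the infimum $T^\ast(\delta)$ of the durations of the unit speed strokes of displacement $\delta$. The stroke of duration zero is allowed.
\end{problem}

\begin{problem}[Largest displacement with bounded length]\label{P4}
Find $\Psi(l,T)=\sup\{D(\bs):\ell(\bs)\leqslant l\}$.
\end{problem}

\begin{problem}[Largest displacement with bounded action]\label{P5}
Find $\Lambda(l,T)=\sup\{D(\bs):A(\bs)\leqslant l\}$.
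\end{problem}

\begin{remark}\label{rem:controls}
In \cite{CGM} the swimmer is assumed to be \emph{trivialized}: $\ker\cQ$ has a global analytic orthonormal basis $\mathcal X=(\mathbf X_j)$. The problems are posed there for the bounded controls $\mathbf u$ of the system
\[
\dot\bxi=\sum_ju_j\mathbf Z_j(\bxi),\qquad\bxi(0)=(\rest,0).
\]
The formula $u_j=\mathbf g(\dot\bs,\mathbf X_j(\bs))$ is a bijection from the strokes of displacement $\delta$ onto the controls that steer this system to $(\rest,\delta)$ within $\cK\times\R$. It satisfies $\|\mathbf u\|=\|\dot\bs\|$. So for every choice of $\mathcal X$, the five problems of \cite{CGM} are the ones above. We do not need $\mathcal X$ to exist.
\end{remark}

\begin{remark}\label{rem:T}
The minimization problems are posed in \cite{CGM} with $T>0$, but some statements there are printed with $T\geqslant0$. At $T=0$ only the displacement $0$ is attainable, whatever the swimmer. The finiteness assertions then fail, and this case has to be left out.
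\end{remark}

\subsection{First Properties: Existence and Equivalence}\label{sub:first}

By linear rescaling of time, $\Phi(\delta,T)$ and $\Psi(l,T)$ do not depend on $T$. We write $\Phi(\delta)$ and $\Psi(l)$. For $l\geqslant0$, let $\Gamma(l)$ be the set of strokes on $[0,1]$ with speed at most $l$.

\begin{lemma}\label{lem:compact}
The set $\Gamma(l)$ is compact for uniform convergence, and $D$ is continuous on it.
\end{lemma}

\begin{proof}
The curves $[0,1]\to\cK$ with speed at most $l$ are the $l$-Lipschitz ones (Appendix~\ref{app}). By Ascoli's theorem they form a compact metric space $C$. The subset $\Gamma(l)$ is defined by the conditions $\bs(0)=\bs(1)=\rest$ and $\int_0^t\cQ_{\bs}\dot\bs=0$ for all $t$. It is therefore enough to show that $\bs\mapsto\int_0^t\omega_{\bs}\dot\bs$ is continuous on $C$, for every smooth $1$-form $\omega$ and every $t\in[0,1]$.

By a partition of unity, $\omega$ coincides near $\cK$ with a finite sum of forms $f\,\dd h$, where $f,h$ are smooth functions on $\cS$. Let $\bs_m\to\bs_\infty$ in $C$, and put $f_m=f\circ\bs_m$ and $h_m=h\circ\bs_m$ for $m\leqslant\infty$. Integration by parts gives
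\[
\int_0^t\big(f_m\dot h_m-f_\infty\dot h_\infty\big)
=\int_0^t(f_m-f_\infty)\,\dot h_m-\int_0^t(h_m-h_\infty)\,\dot f_\infty
+\big[f_\infty\,(h_m-h_\infty)\big]_0^t .
\]
On the right, the differences tend to $0$ uniformly and the derivatives are uniformly bounded. So each term tends to $0$.
\end{proof}

\begin{proposition}\label{prop:key}
If $\Phi(\delta)<+\infty$, there is a stroke $\bs_\delta$ on $[0,1]$ with displacement $\delta$ and constant speed $\Phi(\delta)$.
\end{proposition}

\begin{proof}
Let $l>\Phi(\delta)$, and take a stroke $\bs$ on $[0,1]$ with $D(\bs)=\delta$ and $\ell(\bs)<l$. The function
\[
\theta(t)=\frac1l\int_0^t\big(\|\dot\bs\|+l-\ell(\bs)\big)
\]
is an increasing bi-Lipschitz bijection of $[0,1]$, and $\|\dot\bs\|\leqslant l\dot\theta$. Hence $\bs\circ\theta^{-1}\in\Gamma(l)$. The nested compact sets $\Gamma(l)\cap\{D=\delta\}$, $l>\Phi(\delta)$, are thus nonempty, and they have a common element $\bs_\delta$. Its speed is at most $\Phi(\delta)$. The integral of this speed over $[0,1]$ is at least $\Phi(\delta)$, by the definition of $\Phi$. So the speed equals $\Phi(\delta)$.
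\end{proof}

We now come to the main theorem. Its items are numbered as in \cite[Theorem~2.6]{CGM}.

\begin{theorem}\label{th:main}
Let $\mathscr S$ be a swimmer, $\cK$ a compact set containing $\rest$, and $\delta\in\R$.
\begin{enumerate}
\item Either $\Phi(\delta,T)$, $\Theta(\delta,T)$ and $T^\ast(\delta)$ are finite for all $T>0$, or they are infinite for all $T>0$.
\item They are finite if $\mathscr S$ is controllable and $\rest\in\mathring\cK$.
\item When they are finite, Problems~\ref{P1}, \ref{P2} and~\ref{P3} have minimizers.
\item For a trivialized swimmer, they are the same for all orthonormal bases $\mathcal X$.
\item $\Phi(\delta,T)$ is independent of $T>0$.
\item For all $T>0$, we have $T^\ast(\delta)=\Phi(\delta)$ and $\Theta(\delta,T)=\Phi(\delta)^2/(2T)$.
\item Every minimizer $\bs$ of Problem~\ref{P2} has constant speed $c=\Phi(\delta)/T$ and is a minimizer of Problem~\ref{P1}. Moreover $\bs(t)=\boldsymbol\sigma(ct)$ for a minimizer $\boldsymbol\sigma$ of Problem~\ref{P3}. For a trivialized swimmer, their controls $\mathbf u$ and $\mathbf v$ are thus related by $\mathbf u(t)=c\,\mathbf v(ct)$.
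\end{enumerate}
\end{theorem}

\begin{proof}
Item 4 is Remark~\ref{rem:controls}, and item 5 was noted above. If no stroke has displacement $\delta$, the three values are infinite. This does not happen under the assumptions of item 2: for a large integer $m$, Proposition~\ref{prop:control} gives a stroke of displacement $\delta/m$, which we repeat $m$ times.

Suppose now that some stroke has displacement $\delta$. Every such stroke $\bs$ on $[0,T]$ satisfies
\begin{equation}\label{eq:chain}
\Phi(\delta)\leqslant\ell(\bs)\leqslant\sqrt{2TA(\bs)} .
\end{equation}
The second inequality is that of Cauchy--Schwarz, and it is an equality exactly when the speed is constant. Both are equalities for $t\mapsto\bs_\delta(t/T)$. This stroke therefore solves Problems~\ref{P1} and~\ref{P2}, and $\Theta(\delta,T)=\Phi(\delta)^2/(2T)$.

It follows that any minimizer $\bs$ of Problem~\ref{P2} gives equality throughout \eqref{eq:chain}. So it solves Problem~\ref{P1} and has constant speed $c=\Phi(\delta)/T$. We can write $\bs(t)=\boldsymbol\sigma(ct)$, where $\boldsymbol\sigma$ is a unit speed stroke of duration $\Phi(\delta)$, possibly zero. The duration of a unit speed stroke is its length, so no such stroke of displacement $\delta$ lasts less than $\Phi(\delta)$. Hence $\boldsymbol\sigma$ solves Problem~\ref{P3}, and $T^\ast(\delta)=\Phi(\delta)$.
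\end{proof}

The maximization problems need no new limiting argument.

\begin{theorem}\label{th:max}
Let $\mathscr S$ be a swimmer, $\cK$ a compact set containing $\rest$, $l\geqslant0$ and $T>0$. Then
\begin{equation}\label{eq:psi}
\Psi(l)=\Lambda\big(l^2/(2T),T\big)=\max\{\delta\in\R:\Phi(\delta)\leqslant l\}.
\end{equation}
In particular, this number depends neither on $T$ nor on a basis $\mathcal X$. Problem~\ref{P5} with bound $l^2/(2T)$ has a maximizer of constant speed, and each of its maximizers solves Problem~\ref{P4} with bound $l$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:key}, $\{\Phi\leqslant l\}=D(\Gamma(l))$. This set contains $0$, and it is compact by Lemma~\ref{lem:compact}. Let $\delta$ be its maximum. For a stroke $\bs$ on $[0,T]$,
\[
A(\bs)\leqslant l^2/(2T)\quad\Longrightarrow\quad\ell(\bs)\leqslant l\quad\Longrightarrow\quad D(\bs)\leqslant\delta .
\]
The constant speed stroke $t\mapsto\bs_\delta(t/T)$ satisfies the first condition and has displacement $\delta$. All the assertions follow.
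\end{proof}

\subsection{Further Properties: the Value Functions}\label{sub:further}

\begin{theorem}\label{th:value}
Let $\mathscr S$ be controllable, $\cK$ a compact set with $\rest\in\mathring\cK$, and $T>0$.
\begin{enumerate}
\item The function $\Phi$ is even and uniformly continuous on $\R$. The function $\Theta(\cdot,T)$ is even and continuous, and its square root is uniformly continuous.
\item For all $l\geqslant0$, we have $\Phi(\Psi(l))=l$ and $\Theta(\Lambda(l,T),T)=l$.
\item Every maximizer of Problem~\ref{P4} has length $l$. Every maximizer of Problem~\ref{P5} has action $l$ and constant speed.
\item The functions $\Psi$ and $\Lambda(\cdot,T)$ are strictly increasing and right continuous on $[0,+\infty)$, and positive on $(0,+\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Theta(\cdot,T)=\Phi^2/(2T)$ and $\Lambda(l,T)=\Psi(\sqrt{2Tl})$. So in items 1, 2 and 4 it suffices to treat $\Phi$ and $\Psi$.
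\begin{enumerate}
\item The function $\Phi$ is finite. It is even by time reversal, and subadditive by concatenation. Hence $|\Phi(\delta+h)-\Phi(\delta)|\leqslant\Phi(h)$, and $\Phi(h)\to0$ as $h\to0$ by Proposition~\ref{prop:control}.
\item By \eqref{eq:psi}, $\Phi(\Psi(l))\leqslant l$. If this inequality were strict, then by continuity the set $\{\Phi\leqslant l\}$ would contain points to the right of its maximum.
\item A maximizer of Problem~\ref{P4} has length at most $l$ and at least $\Phi(\Psi(l))=l$. Likewise, a maximizer of Problem~\ref{P5} has action $l=\Theta(\Lambda(l,T),T)$. It is therefore a minimizer of Problem~\ref{P2}, and has constant speed.
\item The function $\Psi$ is nondecreasing, vanishes at $0$, and is injective by item 2. Its right limit $\delta$ at $l$ satisfies $\delta\geqslant\Psi(l)$. By items 1 and 2, $\Phi(\delta)=l$, so $\delta\leqslant\Psi(l)$ by \eqref{eq:psi}.\qedhere
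\end{enumerate}
\end{proof}

\begin{remark}\label{rem:theta}
Item 6 of \cite[Theorem~2.8]{CGM} states that $\Theta(\cdot,T)$ itself is uniformly continuous on $\R$. This is never the case. If $b>0$ bounds $\|\cL\|$ on $\cK$, then $|\delta|\leqslant b\,\Phi(\delta)$, so $\Theta(\delta,T)\geqslant\delta^2/(2Tb^2)$. But a uniformly continuous function on $\R$ grows at most linearly.
\end{remark}

A swimmer is \emph{unconstrained} if $\cQ=0$. We call $B$ a \emph{normal ball} of radius $\rho$ if $\exp_{\rest}$ is a diffeomorphism from the open ball of radius $\rho$ in $T_{\rest}\cS$ onto $B$. If $\rest\in\mathring\cK$, then $\cK$ contains a normal ball.

\begin{theorem}\label{th:mono}
Let $\mathscr S$ be controllable and unconstrained, and let the compact set $\cK$ contain a normal ball $B$ of radius $\rho>0$. If $0\leqslant\delta_0<\delta_1$ and $\Phi(\delta_1)<2\rho$, then $\Phi(\delta_0)<\Phi(\delta_1)$. In particular, $\Phi$ is strictly increasing on $[0,\varepsilon)$ for some $\varepsilon>0$.
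\end{theorem}

\begin{proof}
The loop $\bs=\bs_{\delta_1}$ has length less than $2\rho$, so it stays in $B$. For $t\in[0,1]$, let $\bs^t$ be the stroke obtained by replacing the tail $\bs|_{[t,1]}$ with the radial geodesic from $\bs(t)$ to $\rest$. This geodesic depends smoothly on its starting point, so $D(\bs^t)$ is continuous in $t$. It equals $0$ at $t=0$ and $\delta_1$ at $t=1$. Choose $t$ with $D(\bs^t)=\delta_0$.

The tail and the geodesic then have different displacements, so the tail is not a parameterization of the geodesic. It is therefore strictly longer (Appendix~\ref{app}), and
\[
\Phi(\delta_0)\leqslant\ell(\bs^t)<\ell(\bs)=\Phi(\delta_1).
\]
The last assertion holds because $\Phi<2\rho$ near $0$, by Proposition~\ref{prop:control}.
\end{proof}

\section{An example}\label{sec:example}

Let $\cS=\R\times(\R/2\mathbb Z)$ be the flat cylinder with coordinates $(x,y)$. Take $\rest=(0,0)$, $\cQ=0$ and $\cL=(2+x)\,\dd y$. The basis $(\partial_x,\partial_y)$ lifts to $\mathbf Z_1=\partial_x$ and $\mathbf Z_2=\partial_y+(2+x)\partial_r$, where $r$ is the last coordinate of $\cM$. Since $[\mathbf Z_1,\mathbf Z_2]=\partial_r$, the swimmer is controllable and trivialized. A stroke with winding number $m$ satisfies
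\[
D(\bs)=4m+\int_{\bs}x\,\dd y,\qquad\ell(\bs)\geqslant2|m|.
\]

\subsection{Sharpness of the monotonicity threshold}

The set $\cK=\{|x|\leqslant1\}$ contains a normal ball of radius $\rho=1$. Consider a stroke of length at most $2$. If $m=0$, then $|D|\leqslant2$. Otherwise the stroke runs once around the circle $\{x=0\}$, has length $2$, and $|D|=4$. As the minimal length is attained, we get $\Phi(4)=2<\Phi(3)$. So the condition $\Phi(\delta_1)<2\rho$ in Theorem~\ref{th:mono} cannot be weakened to $\Phi(\delta_1)\leqslant2\rho$.

We also see that $\Psi(l)\leqslant2$ for $l<2$, while $\Psi(2)=4$. Thus $\Psi$ is not left continuous. A non-monotone $\Phi$ and a discontinuous $\Psi$ were observed numerically, for another swimmer, in \cite[\S4.4]{CGM}.

\subsection{Maximizers of nonconstant speed}

Now take $\cK=\{x=0\}$, and consider Problem~\ref{P5} with $T=l=1$. Every competitor has length at most $\sqrt2<2$, hence $m=0$ and $D=0$. So every competitor is a maximizer, including a stroke that makes a small excursion and then rests. Item 2(a) of \cite[Theorem~2.7]{CGM}, which asserts constant speed for any compact set containing $\rest$, therefore needs a further assumption. By item 3 of Theorem~\ref{th:value}, it is enough that $\rest\in\mathring\cK$.

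\appendix

\section{Two Facts of Riemannian Geometry}\label{app}

\paragraph{Lipschitz curves.} A curve $\bs$ is $l$-Lipschitz for the Riemannian distance $d$ if and only if it is absolutely continuous with $\|\dot\bs\|\leqslant l$ almost everywhere. Indeed, distance is bounded by length. Conversely, $d$ is locally comparable to the Euclidean distance of a chart, and $\|\dot\bs(t)\|=\lim_{h\to0}d(\bs(t+h),\bs(t))/|h|$ wherever $\bs$ is differentiable.

\paragraph{Normal balls.} This fact is used only in Theorem~\ref{th:mono}. Let $B$ be a normal ball of radius $\rho$, and let $R=\|\exp_{\rest}^{-1}\|$ be its radial coordinate. By the Gauss lemma \cite[Chapter~3]{doCarmo}, the radial geodesics are orthogonal to the level sets of $R$. Along a Lipschitz curve in $B$ we thus have $\|\dot\bs\|\geqslant|\dot R|$, and where $R>0$ equality means that the velocity is radial. Integrating this inequality has two consequences. A curve of length less than $\rho$ issued from $\rest$ stays in $B$. A Lipschitz curve in $B$ from a point $x$ to $\rest$ is strictly longer than the radial geodesic from $x$ to $\rest$, unless it is a monotone parameterization of that geodesic.

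\end{document}
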